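# ECHOES IN FEW BITS: SHARP TASK PRECISION WITH FINITE PACKETS AND PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensor noise shrinks with the signal, feedback lets an actuator cancel an unknown plant's response so that the sensor can measure the remainder more accurately. The minimax rates for this mechanism are known for full-state sensing and packets of unlimited precision. We determine them for packets of any size and for partial observation through an unknown output matrix. With relative noise $\sigma$, $n$ states, $m$ inputs and $K$ packets of $b$ bits, the optimal terminal state has order $(\sigma+2^{-b/n})^K$. The optimal error in a future zeroing command, after a final upload, has order $\sigma(\sigma+2^{-b/(n(m+1))})^K$. We obtain matching bounds, without logarithmic gaps, for every noise exponent in $[0,1]$ and with additive floors. For intermediate exponents, bits and noise together force an error polynomially larger than either forces alone.

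## 1 INTRODUCTION

An actuator can cancel only as accurately as it has been instructed. With signal-dependent noise, a short message therefore costs twice. It leaves a larger residual in the plant, and that residual makes the next reading noisier.

*Causal Echoes* (Anonymous, 2026; henceforth CE) shows that each feedback packet improves the precision of control and of a learned command. Its main theorem assumes that packets carry real numbers, that the sensor reads the whole state, and that the initial state is known. It lists finite-bit communication, partial observation and unknown observation means as open.

We prove one theorem for finite packets, partial observation, an unknown linear observation map and an unknown initial state. It contains CE's state and command laws as the unlimited-payload, full-state case. For underactuated plants it also needs a shorter experiment.

The main work is the lower bound. Counting messages uses all parameter directions at once, whereas CE's noise argument follows one fixed line. We connect the two by finding hard curves that depend on the messages sent.

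We begin with the fully actuated case, then state the general law and outline both bounds. The appendices contain the complete proofs.

## 2 THE SIMPLEST CASE: TWO TASKS, TWO BIT PRICES

Let $A,B$ be unknown $n\times n$ matrices in a compact class with nonempty interior, with $B$ invertible. Let $x_0\ne0$ and
$$x_{t+1}=Ax_t+Bu_t,\qquad Y_t=x_t+\sigma\|x_t\|Z_t ,$$
where the $Z_t$ are independent standard Gaussian vectors. The sensor may send $K$ packets of $b$ bits to the actuator. Afterwards it uploads its readings to a reporter, who estimates the minimum-energy input that steers $x_0$ to zero.

**The core result.** Given enough time and energy, the minimax errors have orders
$$\underbrace{(\sigma+2^{-b/n})^K}_{\text{terminal state}},\qquad \underbrace{\sigma\,(\sigma+2^{-b/(n^2+n)})^K}_{\text{future command}} .$$
At $b=\infty$ these are CE's orders $\sigma^K$ and $\sigma^{K+1}$.

### 2.1 What a packet must contain

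Correcting the state takes $n$ numbers. Learning the command also requires precise measurements of $M=B^{-1}AB$. CE obtains them by applying $e_i$ and then $-\widehat Me_i$, which leaves the residual $B(M-\widehat M)e_i$. This residual is small only if the actuator holds an accurate $\widehat M$, which takes $n^2$ more numbers. Our lower bound shows that no policy avoids this cost, even though the upload is unlimited.

### 2.2 Bits and noise interact

Suppose the noise scale is $\sigma\|x\|^{1/2}$, $K=2$, and $2^{-b/n}=\sigma^{3/4}$. With unlimited packets, the terminal state would have order $\sigma^{3/2}$. Counting messages also gives the lower bound $\sigma^{3/2}$.

The true order is $\sigma^{11/8}$. The first packet leaves a state of size $\sigma^{3/4}$, which is then read with noise $\sigma\cdot\sigma^{3/8}$.

## 3 GENERAL SYSTEMS AND THE PACKET CHANNEL

The unknown plant is $\theta=(A,B,C,x_0)$, with $n$ states, $m$ inputs and any number of outputs. For $0\le t<T$,
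$$x_{t+1}=Ax_t+Bu_t+\tau\xi_t,\qquad y_t=Cx_t,\qquad Y_t=y_t+\sigma V(y_t)Z_t .$$
The vectors $\xi_t,Z_t$ are independent and standard Gaussian. The matrix $V(y)$ is diagonal, with $i$th entry $(d^2+\|y\|^{2\beta})^{1/2}$ for radial sensing and $(d^2+|y_i|^{2\beta})^{1/2}$ for coordinatewise sensing. We allow $\sigma\in(0,1]$ and $\beta,d,\tau\in[0,1]$, and set $0^0=1$. A superscript $T$ is a power, and $\top$ denotes transposition.

**Policies.** After seeing $Y_t$ and before $u_t$ is chosen, the sensor may send a packet. It sends at most $K$ packets, each with at most $2^b$ possible values. The value $b=\infty$ means unrestricted payloads. Packet times may depend on all past readings.

The actuator sees the *transcript*, which consists of the payloads, their times and all silences. Random seeds may be shared. On every transcript the actuator must satisfy $\sum_t\|u_t\|^2\le E$.

**Losses.** Put $\mathcal R_k=[A^{k-1}B,\dots,B]$. The minimum-energy zeroing command is $U^*(\theta)=-\mathcal R_T^\dagger A^Tx_0$. Fix $1\le p<\infty$. Taking infima over policies and estimators, define
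$$D_{K,b}=\inf\sup_{\theta\in\Theta}\|x_T\|_{L^p},\qquad Q_{K,b}=\inf\sup_{\theta\in\Theta}\|\widehat U-U^*(\theta)\|_{L^p}.$$
Here $\widehat U$ may use all readings. Define $Q^{\rm pub}_{K,b}$ in the same way, with $\widehat U$ restricted to the transcript and seeds.

**The class.** The known set $\Theta$ is compact, and its plants are controllable and observable. Choose $h,h'\le n$ so that $\mathcal R_h$ and $\mathcal O_{h'}=[C;CA;\dots;CA^{h'-1}]$ have rank $n$ throughout $\Theta$. For the lower bounds we assume
$$\Theta\supset\mathcal U\times\{C_*\}\times\{x_*\},\qquad x_*\neq0, \tag{1}$$
where $\mathcal U$ is a nonempty open set of pairs $(A,B)$.

**The prefix.** Write $S\theta=(SAS^{-1},SB,CS^{-1},Sx_0)$. Fix an input word of length $L$, with noiseless outputs $y^\circ(\theta)=(y_0,\dots,y_L)$. Call it *identifying* if, for all $\theta,\theta'\in\Theta$, some $S$ satisfies
$$\|S\|+\|S^{-1}\|\lesssim1,\qquad \|S\theta-\theta'\|\lesssim\|y^\circ(\theta)-y^\circ(\theta')\|. \tag{2}$$
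Lemma 5 gives such a word with $L=2n(m+1)-1$. It also shows that CE's prefixes qualify.

Throughout, constants may depend on $\Theta$, the prefix, $K,T,E$ and $p$. They never depend on $\sigma,d,\tau,\beta$ or $b$.

## 4 THE PRECISION LAW

For $\rho\in[0,1]$, define $w_j=w_j(\rho)$ by
$$\phi(w)=\max\{\sigma w^\beta,\sigma d,\tau\},\qquad w_0=1,\qquad w_{j+1}=\max\{\rho w_j,\phi(w_j)\}.$$
With $e_0=0$ and $e_{k+1}=1+\beta e_k$, this solves to
$$w_K(\rho)=\max\Big\{\sigma d,\ \tau,\ \max_{0\le j\le K}\sigma^{e_{K-j}}\rho^{\,j\beta^{K-j}}\Big\}. \tag{3}$$

**Theorem 1 (Precision with finite packets and an unknown output map).** *Assume (1), fix an identifying prefix, and let $K\ge1$ and*
$$T\ge L+K\big[(m+1)(h+h'-1)+\lfloor n/h\rfloor\big]+1. \tag{4}$$
*There is a finite $E_0$, independent of $K$ and $b$, such that the following holds for every fixed finite $E\ge E_0$. For both sensing models and every $b\in\{0,1,\dots,\infty\}$,*
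$$D_{K,b}\asymp w_K\big(2^{-b/n}\big),$$
$$Q^{\rm pub}_{K,b}\asymp w_K\big(2^{-b/(n(m+1))}\big),\qquad Q_{K,b}\asymp\phi\Big(w_K\big(2^{-b/(n(m+1))}\big)\Big).$$
*The attaining policies use fixed packet times, given the first message, and do not know $\sigma,d,\tau$ or $\beta$. The lower bounds cover arbitrary codes, adaptive timing and silence.*

**Reading Theorem 1.** The $j$th term in (3) describes $j$ rounds limited by bits, followed by $K-j$ rounds limited by noise. The term $j=0$ is CE's rate, and the term $j=K$ is the counting bound. For $0<\beta<1$, an intermediate term can dominate both. The number of outputs does not enter the rates, so one uncalibrated scalar sensor achieves the same orders as a calibrated full-state sensor.

CE's setting is $C=I$, known $x_0$, $h'=1$ and $b=\infty$. It requires $h(mh+n+1)$ steps per round, whereas (4) requires $(m+1)h+\lfloor n/h\rfloor$. For a single input, this reduces $2n^2+n$ to $2n+1$. CE's third law, for physical calibration, is unaffected by $b$ in that setting because its estimator needs no packet.

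**Corollary 2 (The payload needed for full precision).** *Fix $\beta>0$, take $d=\tau=0$, and let $\sigma\to0$. Then $D_{K,b}\asymp\sigma^{e_K}$ if and only if*
$$b\ge n\log_2(1/\sigma)-O(1).$$
*Each of $Q^{\rm pub}_{K,b}\asymp\sigma^{e_K}$ and $Q_{K,b}\asymp\sigma^{e_{K+1}}$ holds if and only if*
$$b\ge n(m+1)\log_2(1/\sigma)-O(1).$$
*Above the second threshold, one policy attains all three orders.*

*Proof.* If $\rho\lesssim\sigma$, then $\rho w\lesssim\sigma w^\beta$ for $w\le1$, so $w_K\asymp\sigma^{e_K}$. Conversely, the term $j=1$ in (3) equals $\sigma^{e_K}(\rho/\sigma)^{\beta^{K-1}}$. The last claim follows from the terminal-state bound for the command policy in Appendix A.5. □

## 5 CANCELLATION THROUGH AN UNKNOWN OUTPUT MAP

The construction modifies CE's refinement in three ways.

**Minimal coordinates.** In a basis of vectors $A^kBe_i$, the dynamics are described by exactly $nm$ free numbers. One cancellation query per input channel measures all of them. A packet carries these $nm$ numbers and $n$ more for the state correction.

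**Pauses.** After each cancellation, the actuator applies zero input for $h'-1$ steps. The outputs stay small during the pause and determine the residual state. A coarse estimate of the observability matrix suffices, because its error multiplies a small state.

**A codebook that needs no noise level.** Packet $j+1$ rounds a number $x$ with error $O(\rho^{j+1}+|x|^{1+1/j})$, using $O(1/\rho)$ levels. This is accurate enough whether bits or noise limited the earlier rounds.

## 6 LOWER BOUNDS FOR FINITE PACKETS

Apart from the process floor, all three lower bounds follow from one estimation bound. Let $r_j(\rho)$ denote $w_j(\rho)$ evaluated at $d=\tau=0$.

**Proposition 3 (Estimating $q$ parameters).** *Let $v\mapsto\theta(v)$ be rational and without poles on $[0,1]^q$. Let $v$ be uniform on this cube, and put $\rho=2^{-b/q}$. Under every policy,*
$$\mathbb E\|\widehat v-v\|\gtrsim\begin{cases}\max\{r_K(\rho),\sigma d\}&\text{if $\widehat v$ uses the transcript},\\ \max\{\sigma r_K(\rho)^\beta,\sigma d\}&\text{if $\widehat v$ uses all readings}.\end{cases}$$

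**One input word is highly informative in few places.** Fix an input word and a scale $\varepsilon$. Outside boundedly many cubes of side $2\varepsilon$, the prior decomposes into curves along which each output has logarithmic derivative $O(1/\varepsilon)$. The readings cannot resolve position on such a curve below the scale $\min\{\varepsilon,\sigma\varepsilon^\beta\}$.

**Few packets select few words.** After $j$ packets, the actuator has $O(2^{jb})$ possible words. If $\varepsilon$ is a small multiple of $\rho^j$, all their exceptional cubes cover at most half the prior. With constant probability, an unresolved arc therefore remains at packet $j+1$.

**Later rounds only shorten the arc.** From then on the payloads may be unlimited. Each packet shortens the arc at the rate set by the noise, which yields the $j$th term of (3).

Finally, a small terminal state reveals $n$ parameters, and an accurate command reveals $n(m+1)$. Appendices B and C prove each of these steps.

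## 7 RELATED WORK AND DISCUSSION

**Signal-dependent sensing.** CE is the closest work. We take from it the model, cancellation queries, command reconstruction from a stored reading, and the process-noise bounds. We also take its idea of retaining a mixture of uniform intervals after each packet, which Step 3 of Appendix C.2 extends to arcs. Ding et al. (2019) study stabilization under multiplicative observation noise. Lalitha et al. (2017) study the gain from adaptivity in search with measurement-dependent noise.

**Control with finitely many bits.** Counting input sequences is the standard argument behind data-rate theorems (Tatikonda & Mitter, 2004; Nair & Evans, 2004). Okano & Ishii (2012) treat stabilization with uncertain parameters, and Han et al. (2026) transmit quantized model estimates for online LQR. In our problem the messages also determine the noise in later readings, which produces the mixed terms in (3). Our codebook is related to zooming and logarithmic quantizers (Brockett & Liberzon, 2000; Elia & Mitter, 2001). The coordinates and the realization argument are classical (Popov, 1972; Ho & Kalman, 1966).

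**Subanalytic geometry.** We derive the curve decomposition from the preparation theorem of Parusiński (1994) and Lion & Rolin (1997). Related uniform parametrizations appear in Cluckers et al. (2020) and, with holomorphic extensions, in Binyamini & Novikov (2019). We give a direct proof of the measure decomposition that our argument needs.

**Scope.** The dimensions, horizon and depth are fixed, and we do not optimize constants. The observation map is unknown but linear. The upload in $Q_{K,b}$ is unlimited, while $Q^{\rm pub}_{K,b}$ charges every payload bit.

## REFERENCES

Anonymous. Causal echoes: Task precision through physical cancellation. Under review, 2026.

G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019.

R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automatic Control*, 45, 2000.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 156, 2011. arXiv:0911.4373.

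R. Cluckers, J. Pila and A. Wilkie. Uniform parameterization of subanalytic sets and diophantine applications. *Ann. Sci. ENS*, 53, 2020.

J. Ding, Y. Peres, G. Ranade and A. Zhai. When multiplicative noise stymies control. *Ann. Applied Probability*, 29, 2019.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

N. Elia and S. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automatic Control*, 46, 2001.

B. Han, V. Kostina and B. Hassibi. Quantized online LQR. arXiv:2604.11930, 2026.

B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

A. Lalitha, N. Ronquillo and T. Javidi. Improved target acquisition rates with feedback codes. arXiv:1712.05865, 2017.

J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 47, 1997.

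G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 2004.

K. Okano and H. Ishii. Data rate limitations for stabilization of uncertain systems over lossy channels. arXiv:1201.1170, 2012.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. ENS*, 27, 1994.

V. M. Popov. Invariant description of linear, time-invariant controllable systems. *SIAM J. Control*, 10, 1972.

S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 49, 2004.

## A THE UPPER BOUNDS

### A.1 Properties of the rate

Put $\psi(w)=\min\{w,\sigma\max(d,w^\beta)\}$, and let $\psi^{i}$ be its $i$th iterate. The map $\psi$ is nondecreasing, and $\psi(cw)\ge c\psi(w)$ for $0\le c\le1$.

**Lemma 4.** *The sequence $w_j$ is nonincreasing, (3) holds, and $w_j^{1+1/j}\le w_{j+1}$ for $j\ge1$. Moreover,*
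$$w_K=\max\{r_K,\sigma d,\tau\},\qquad \phi(w_K)=\max\{\sigma r_K^\beta,\sigma d,\tau\},$$
$$\max\{r_K,\sigma d\}\le\max_{0\le j\le K}\psi^{K-j}(\rho^j),\qquad \max\{\sigma r_K^\beta,\sigma d\}\le\max_{0\le j\le K}\psi^{K+1-j}(\rho^j). \tag{5}$$

*Proof.* Both $w_j$ and $r_j$ iterate a nondecreasing map whose value at $1$ is at most $1$. Hence both are nonincreasing. Since $\phi(w)/w$ is nonincreasing in $w$, the ratios $w_{j+1}/w_j$ are nondecreasing in $j$. Therefore $w_j\le(w_{j+1}/w_j)^j$, which is the power inequality.

Let $f(w)=\sigma w^\beta$. If $w\ge r_j$, then $f(w)/w\le f(r_j)/r_j\le1$. Apply this to $w=\max\{\sigma d,\tau\}$ whenever that floor exceeds $r_j$. Induction gives the two displayed identities.

The number $r_K$ is the largest value at $1$ of a composition of $K$ maps, each equal to $f$ or to multiplication by $\rho$. Since $\rho f(w)\le f(\rho w)$, it is best to apply all multiplications first. This proves (3).

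The same ordering argument applies to $\psi$. Together with $f(r_j)\le\psi(r_j)$ and $\psi^i(1)\ge\sigma d$, it proves (5). □

### A.2 The prefix and minimal coordinates

**Lemma 5.** *An identifying prefix of length $2n(m+1)-1$ exists. If $C=I$, every prefix whose noiseless state–input regressor has full row rank throughout $\Theta$ is identifying.*

*Proof.* Apply the input $e_i$ at time $2ni-1$, for $i=1,\dots,m$, and zero otherwise. Let $\eta=\|y^\circ(\theta)-y^\circ(\theta')\|$.

The differences $CA^kx_0-C'A'^kx_0'$ and $CA^kB-C'A'^kB'$ satisfy a monic recurrence of order $2n$ with bounded coefficients. An $O(\eta)$ bound on their first $2n$ terms therefore extends to any fixed number of terms. The first $2n$ outputs give this bound for the free response. Subtracting the earlier responses then gives it for each impulse in turn.

Set $S=\mathcal O_n'^\dagger\mathcal O_n$. Up to errors $O(\eta)$,
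$$S\mathcal R_n=\mathcal R_n',\qquad SA\mathcal R_n=A'\mathcal R_n',\qquad C\mathcal R_n=C'\mathcal R_n',\qquad Sx_0=x_0'.$$
Both reachability matrices have uniformly bounded right inverses. This gives (2) for $\eta$ below a fixed threshold. For larger $\eta$, take $S=I$.

If $C=I$, let $W$ and $X$ be the regressor and response matrices, so that $X=[A\ B]W$. Then
$$([A\ B]-[A'\ B'])W=X-X'+[A'\ B'](W'-W).$$
By compactness $W$ has a bounded right inverse, so $S=I$ works. □

Let $\bar\theta$ be a measurable minimizer of $\|Y_{0:L}-y^\circ(\cdot)\|$ over $\Theta$, and put $\delta=\|Y_{0:L}-y^\circ(\theta)\|$. Then $\|\delta\|_{L^r}\lesssim_r\sigma+\tau$ for every finite $r$. By (2), $\bar\theta$ lies within $O(\delta)$ of some $S\theta$ with $S^{\pm1}$ bounded.

A *selection* is a tuple $\nu\in\{0,\dots,h\}^m$ with sum $n$. Let $G_\nu$ have columns $A^kBe_i$, indexed by the pairs $(i,k)$ with $0\le k<\nu_i$.

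Every plant has an invertible $G_\nu$. To find one, scan the columns of $B,AB,\dots,A^{h-1}B$ in order, keeping those independent of their predecessors. Once $A^kBe_i$ is rejected, so is $A^{k+1}Be_i$. By compactness, $\max_\nu s_{\min}(G_\nu)$ is bounded below on $\Theta$.

The sensor chooses the maximizing $\nu$ for $\bar\theta$. For a small constant $\delta_0$, the true $G=G_\nu(\theta)$ has a bounded inverse on the event $\mathcal G=\{\delta\le\delta_0\}$. Markov's inequality gives
$$\mathbb P(\mathcal G^c)\lesssim_r(\sigma+\tau)^r\quad\text{for every }r. \tag{6}$$

On $\mathcal G$, put $z_t=G^{-1}x_t$ and define $M\in\mathbb R^{n\times m}$ by $Me_i=G^{-1}A^{\nu_i}Be_i$. The matrices $A_c=G^{-1}AG$ and $B_c=G^{-1}B$ are affine functions of $M$:

- $A_c$ maps basis vector $(i,k)$ to basis vector $(i,k+1)$ if $k+1<\nu_i$, and to $Me_i$ otherwise.
- $B_ce_i$ is basis vector $(i,0)$ if $\nu_i>0$, and is $Me_i$ otherwise.

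For *every* matrix $M$, these rules give a pair whose $h$-step reachability matrix contains the identity among its columns.

Bars will denote the same quantities computed from $\bar\theta$. They are similarity invariant. Hence on $\mathcal G$, the matrices $\bar M$ and $\bar A_c$, the state $\bar z_0$, and the estimate $\bar{\mathcal O}$ of $\mathcal O_{h'}G$ all have error $O(\delta)$. The matrix $\bar{\mathcal O}^\dagger$ is bounded.

### A.3 The codebooks

The *command policy* sends $q=n(m+1)$ numbers per packet, and the *state policy* sends $q=n$. Put $\rho=2^{-b/q}$. When $b$ exceeds a fixed constant, choose an integer $N\asymp1/\rho$ with $N\ge1$ and
$$(h+1)^m(4N+1)^q\le2^b.$$
A packet can then carry a selection and $q$ entries from a codebook of size $4N+1$. Smaller $b$ is treated in A.5.

For $j\ge1$, let $\mathsf Q_j$ round each entry to the nearest point of
$$2^{-j}\big(\{0\}\cup\{\pm k^{-j},\ \pm kN^{-j-1}:1\le k\le N\}\big).$$
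We claim that, for all real $x$,
$$|\mathsf Q_j(x)|\le2^{-j},\qquad |\mathsf Q_j(x)-x|\lesssim\rho^{j+1}+|x|^{1+1/j}. \tag{7}$$
It suffices to check the error without the factor $2^{-j}$.

- If $|x|\le N^{-j}$, the error is at most $N^{-j-1}$.
- If $(k+1)^{-j}\le|x|\le k^{-j}$ with $k<N$, it is at most $jk^{-j-1}\le j2^{j+1}|x|^{1+1/j}$.
- If $|x|>1$, it is at most $|x|\le|x|^{1+1/j}$.

For $b=\infty$, let $\mathsf Q_j$ clip to $[-2^{-j},2^{-j}]$. Then (7) still holds.

### A.4 The rounds

We describe the command policy. For $c\in\mathbb R^n$, let $\mathsf Jc$ be the $h$-step word that places $c_{(i,k)}$ on channel $i$, $k+1$ steps before its end. Its contribution to the final value of $z$ is exactly $c$.

**First packet.** At time $t_1=L$, send $\nu$ and rounded versions $M_1,c_1$ of $\bar M,\bar A_c^h\bar z_L$. Here $\bar z_L$ is the noiseless prefix endpoint of the fitted plant. These entries lie in a fixed interval, so a uniform grid gives rounding error $O(\rho)$.

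**Round $j$.** Starting at time $t_j$, the actuator applies the correction $-\mathsf Jc_j$. It then runs one query for each $i=1,\dots,m$. The correction and every query are each followed by $h'-1$ zero inputs.

Query $i$ has length $\max\{h,\nu_i+1\}$. It is $2^{-j}$ times the sum of two words: a unit impulse on channel $i$, placed $\nu_i+1$ steps before the end, and $-\mathsf JM_je_i$ on the last $h$ steps.

Let $s_0,s_1,\dots,s_m$ be the times at which the correction and the queries end. Put $t_{j+1}=s_m+h'-1$. On $\mathcal G$,
$$\begin{aligned}z_{s_0}&=A_c^hz_{t_j}-c_j+O(\tau\|\xi\|),\\ z_{s_i}&=A_c^{s_i-s_{i-1}}z_{s_{i-1}}+2^{-j}(M-M_j)e_i+O(\tau\|\xi\|),\end{aligned} \tag{8}$$
where $\xi=(\xi_0,\dots,\xi_{T-1})$. The sensor computes
$$\widehat z_{s_i}=\bar{\mathcal O}^\dagger(Y_{s_i};\dots;Y_{s_i+h'-1}),\qquad \Delta_je_i=2^j\big(\widehat z_{s_i}-\bar A_c^{s_i-s_{i-1}}\widehat z_{s_{i-1}}\big).$$
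If $j<K$, its packet at time $t_{j+1}$ specifies
$$c_{j+1}=\mathsf Q_j\big(\bar A_c^{h+h'-1}\widehat z_{s_m}\big),\qquad M_{j+1}=M_j+\mathsf Q_j(\Delta_j).$$
All inputs after round $K$ are zero. The state policy omits the queries and the matrices $M_j$, and uses $s_0$ in place of $s_m$.

**Resources.** At most $\lfloor n/h\rfloor$ indices have $\nu_i=h$. By (4), the last reading used therefore occurs by time $T-1$. By (7), the $M_j$ are bounded uniformly in $j$, and round $j$ uses energy $O(4^{-j})$ on every transcript. Summing gives a bound $E_0$ independent of $K$ and $b$.

**Accuracy.** Write $X=O_{\mathcal G}(w)$ if $\|\mathbf 1_{\mathcal G}X\|_{L^r}\lesssim_rw$ for every finite $r$. By Hölder's inequality, these bounds multiply without any independence assumption. We prove by induction that
$$A_c^hz_{t_j}-c_j=O_{\mathcal G}(w_j),\qquad M-M_j=O_{\mathcal G}(w_j). \tag{9}$$
For $j=1$ this follows from the fit, since $w_1=\max\{\rho,\sigma,\tau\}$.

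Assume (9) for $j$. By (8), every $z_{s_i}$ is $O_{\mathcal G}(w_j)$, and so is every output during the following pause. The noise in these readings is thus $O_{\mathcal G}(\sigma d+\sigma w_j^\beta)$. Also $\bar{\mathcal O}^\dagger\mathcal O_{h'}G-I=O_{\mathcal G}(\sigma+\tau)$ and $(\sigma+\tau)w_j\le2\phi(w_j)$. Using (8) again for the second estimate, we get
$$\widehat z_{s_i}-z_{s_i}=O_{\mathcal G}(\phi(w_j)),\qquad \Delta_j-(M-M_j)=O_{\mathcal G}(\phi(w_j)). \tag{10}$$
In the same way, $\bar A_c^{h+h'-1}\widehat z_{s_m}-A_c^hz_{t_{j+1}}=O_{\mathcal G}(\phi(w_j))$.

Both arguments of $\mathsf Q_j$ are therefore $O_{\mathcal G}(w_j)$. By (7) and Lemma 4, their rounding errors are
$$O_{\mathcal G}\big(\rho^{j+1}+w_j^{1+1/j}\big)=O_{\mathcal G}(w_{j+1}).$$
This proves (9) for $j+1$.

### A.5 The three losses

For either policy, (8) and (9) give $x_T=O_{\mathcal G}(w_K)$.

For the command, let $s$ be the time $s_0$ of round $K$. As in CE, we use
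$$A_c^Tz_0=A_c^{T-s}z_s-\sum_{t<s}A_c^{T-1-t}B_cu_t+O(\tau\|\xi\|),\qquad U^*=-\mathcal R_T(A_c,B_c)^\dagger A_c^Tz_0 .$$
Substitute estimates of $(M,z_s)$ and drop the noise term. Since $\mathcal R_T\mathcal R_T^\top\succeq I$ for every $M$, all coefficients are Lipschitz in $M$ on bounded sets.

- From the transcript, substitute $(M_K,0)$. The error is $O_{\mathcal G}(w_K)$ by (8) and (9).
- From the full record, substitute $(M_K+\Delta_K,\widehat z_s)$, after clipping the matrix to a fixed box that contains $M$ on $\mathcal G$. The error is $O_{\mathcal G}(\phi(w_K))$ by (10).

Finally, project each report onto a fixed ball containing $U^*(\Theta)$.

On $\mathcal G^c$, the report errors are bounded and $\|x_T\|\lesssim1+\|\xi\|$. By (6) and Hölder's inequality, this event contributes $O((\sigma+\tau)^{K+1})$ to each $L^p$ norm. That is $O(\phi(w_K))$, and $\phi(w_K)\le w_K$.

If $b$ is below the constant in A.3, then $w_K\asymp1$ and $\phi(w_K)\asymp\sigma+\tau$. Run only the prefix. Report $0$ from the transcript and $U^*(\bar\theta)$ from the full record. The latter has error $O(\delta)$, because $U^*$ is similarity invariant and smooth near $\Theta$. This proves all upper bounds in Theorem 1. □

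## B DECOMPOSING THE PRIOR INTO CURVES

### B.1 The facts we use

"Subanalytic" means globally subanalytic. This class contains the semialgebraic maps and the restrictions of analytic maps to compact boxes. It is closed under first-order definitions. In a subanalytic family of sets, the number of connected components is uniformly bounded (van den Dries & Miller, 1996).

**Preparation theorem** (Lion & Rolin, 1997; in the form of Cluckers & Miller, 2011, Theorem 2.4). *Let finitely many subanalytic functions be given on $X\times(0,1)$, with $X$ subanalytic. This domain has a finite subanalytic partition into graphs and bands*
$$\{(x,y):x\in\mathcal B,\ \alpha(x)<y<\alpha^+(x)\}.$$
*Each band has a subanalytic center $\chi:\mathcal B\to\mathbb R$ whose graph misses the band. On the band, each given function has the form*
$$a_0(x)|y-\chi(x)|^{\kappa_0}\;\Upsilon\big(a_1(x)|y-\chi(x)|^{\kappa_1},\dots,a_k(x)|y-\chi(x)|^{\kappa_k}\big). \tag{11}$$
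*Here the $a_i$ are subanalytic and the $\kappa_i$ are rational. The argument of $\Upsilon$ is bounded, and $\Upsilon$ is analytic and nonzero near the closure of its range.*

### B.2 Curves with common endpoints

A *sheet* with parameter $\lambda\in\mathbb R^l$ consists of the following subanalytic families:

- a possibly empty open interval $I_\lambda\subset(0,1)$;
- a set $S_\lambda\subset(0,1)^{q-1}$;
- a map $\Gamma_\lambda:I_\lambda\times S_\lambda\to(0,1)^q$ and a positive weight $J_\lambda(z,s)$.

Its *curves* are the maps $z\mapsto\Gamma_\lambda(z,s)$.

Put $\delta_z=\operatorname{dist}(z,\partial I_\lambda)$. Call a real function $F(\lambda,s,z)$ *steady* if there is a constant $\Lambda\ge1$ with the following property. At every $z$, the function $F(\lambda,s,\cdot)$ extends holomorphically to $|\zeta-z|<\delta_z/\Lambda$, the extension is subanalytic in $(\lambda,s,z,\zeta)$, and
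$$|F(\zeta)-F(z)|\le\Lambda|F(z)|\,|\zeta-z|/\delta_z. \tag{12}$$
In particular $|F'(z)|\le\Lambda|F(z)|/\delta_z$. On each curve, $F$ vanishes either everywhere or nowhere.

Subanalytic functions independent of $z$ are steady. After enlarging $\Lambda$, steadiness is preserved by products, by rational powers of positive functions, and by sums of nonnegative functions.

It is also preserved by forming $\Upsilon(F_1,\dots,F_k)$, when $(F_1,\dots,F_k)$ stays in a compact set near which $\Upsilon$ is analytic and nonzero. Indeed, cover that set by finitely many small complex boxes on which $\Upsilon$ is holomorphic, subanalytic, Lipschitz and bounded away from zero. By (12), the bounded functions $F_i$ move by $O(|\zeta-z|/\delta_z)$, which gives (12) for the composite.

**Lemma 6 (Curve decomposition).** *Given finitely many subanalytic functions $f_i(\lambda,v)$ on $\mathbb R^l\times(0,1)^q$, there are finitely many sheets such that:*

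1. *the first coordinate of $\Gamma_\lambda(z,s)$ is $z$;*
2. *$J$ and all the functions $f_i(\lambda,\Gamma_\lambda(z,s))$ are steady;*
3. *for every $\lambda$ and every Borel $g\ge0$,*
$$\int_{(0,1)^q}g(v)\,dv=\sum_{\rm sheets}\int_{S_\lambda}\int_{I_\lambda}g(\Gamma_\lambda(z,s))\,J_\lambda(z,s)\,dz\,ds .$$

The interval $I_\lambda$ does not depend on $s$. This is what will confine the exceptional set to boundedly many cubes.

*Proof.* Prepare the $f_i$ in the last coordinate $y$ of $v$. The graphs are null sets for each $\lambda$, so it suffices to decompose each band.

If $q=1$, take $I_\lambda=(\alpha(\lambda),\alpha^+(\lambda))$ for $\lambda\in\mathcal B$, with $\Gamma=z$ and $J=1$. The function $|z-\chi(\lambda)|$ is affine in $z$ and at least $\delta_z$, so it is steady. By the closure properties, so is (11).

If $q>1$, apply the induction hypothesis in the first $q-1$ coordinates to the functions
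$$\mathbf 1_{\mathcal B},\qquad \alpha^+-\alpha,\qquad |\alpha-\chi|,\qquad |\alpha^+-\chi|,\qquad \text{all the }a_i\text{ in (11)},$$
each extended by zero outside $\mathcal B$. Since $\mathbf 1_{\mathcal B}$ is steady, each resulting curve lies in $\mathcal B$ or misses it. Keep the curves in $\mathcal B$.

For a new parameter $s'\in(0,1)$, append the coordinate
$$y=(1-s')\alpha+s'\alpha^+,$$
and multiply the weight by $\alpha^+-\alpha$. Fubini's theorem gives the integral formula on the band. Since $\chi$ lies outside $(\alpha,\alpha^+)$,
$$|y-\chi|=(1-s')|\alpha-\chi|+s'|\alpha^+-\chi| .$$
This function is positive and is a sum of nonnegative steady functions. Hence (11) is steady. □

### B.3 Cutting curves into short arcs

The curves of Lemma 6 need not have bounded speed. We must rule out that the parameter $z$ spends almost all its time on a tiny portion of a short piece. The holomorphic extensions serve this purpose.

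**Lemma 7.** *Suppose that $J$, the coordinates of $\Gamma$ and finitely many functions $F$ are steady on a sheet, and that one coordinate of $\Gamma$ is $z$. There is $c_0\in(0,1)$ such that the following holds whenever $0<\ell\le c_0\varepsilon$.*

*On each curve, the set $\{\delta_z\ge\varepsilon\}$ is covered by finitely many nonoverlapping intervals. Rescale any one of them to $[0,1]$, and call the resulting curve $\gamma$. Then $J$ varies by a bounded factor along $\gamma$, and*
$$\|\gamma'\|\lesssim\ell,\qquad |F'|\lesssim\ell|F|/\varepsilon .$$
*Moreover, some coordinate satisfies $|\gamma_k'|\gtrsim\ell$ throughout a subinterval of fixed positive length.*

*Proof.* Starting at $\inf I_\lambda+\varepsilon$, cut off consecutive pieces of Euclidean arclength $\ell$ until $\{\delta_z\ge\varepsilon\}$ is covered. The speed is at least one, so each piece $[z_0,z_0+a]$ has $a\le\ell$. Also $\delta_{z_0}\ge\varepsilon$. For small $c_0$, (12) gives the claims about $J$ and $F$.

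For small $c_0$, the functions
$$g_k(\zeta)=\frac{\Gamma_k(z_0+a\zeta)-\Gamma_k(z_0)}{\ell}$$
are holomorphic on $|\zeta|<4$ and bounded by $1$ on $[0,1]$. They belong to a fixed subanalytic family. Each nonconstant one has discrete fibers, so it takes every value a uniformly bounded number of times.

We claim that the $g_k$ are uniformly bounded on $|\zeta|\le3$. Take any sequence of nonconstant ones. Along a subsequence, the preimages of $0$ and $1$ converge to a finite subset of the closed disc. On compact subsets of the open disc that avoid this set, the functions eventually omit both values. By Montel's theorem, a further subsequence converges locally uniformly on the punctured disc, possibly to $\infty$. The bound on $[0,1]$ excludes the limit $\infty$. Now apply the maximum principle on a circle of radius in $(3,4)$ that avoids the finite set. Thus every sequence has a bounded subsequence, which proves the claim.

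Cauchy's estimates give $\|\gamma'\|+\|\gamma''\|\lesssim\ell$ on $[0,1]$. Since $\int_0^1\|\gamma'\|=\ell$, some coordinate has $|\gamma_k'|\ge\ell/\sqrt q$ at some point. The bound on $\gamma''$ keeps $|\gamma_k'|\ge\ell/(2\sqrt q)$ on one cell of a fixed, sufficiently fine grid. □

The pieces depend measurably on $s$. So does the subinterval, if we take the first suitable grid cell.

## C THE LOWER BOUNDS

### C.1 Comparing likelihoods along an arc

We take densities with respect to Lebesgue measure plus a unit atom at zero, in each reading coordinate. This covers coordinates of zero variance. A block of readings is *$\Lambda$-typical at $v$* if each coordinate lies within $\Lambda$ standard deviations of its mean under $v$.

**Lemma 8.** *Fix the inputs and process noise, and let $0<\ell\le\psi(\varepsilon)$. Suppose that every output coordinate $y$ satisfies*
$$|y'|\lesssim\ell\min\{1,|y|/\varepsilon\} \tag{13}$$
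*along a curve $\gamma:[0,1]\to[0,1]^q$. If a block of readings is $\Lambda$-typical at one point of $\gamma$, then it is $O_\Lambda(1)$-typical at every point. Its likelihood then varies along $\gamma$ by a factor $O_\Lambda(1)$.*

*Proof.* Since $\ell\le\varepsilon$, we have $|y'|\lesssim|y|$. Each output coordinate therefore vanishes throughout or varies by a bounded factor. The same holds for each standard deviation, under either sensing model.

Since $\min\{1,x\}\le x^\beta$ and $\ell\le\sigma\max\{d,\varepsilon^\beta\}$, (13) also gives $|y'|\lesssim\sigma\max\{d,|y|^\beta\}$. Thus each mean moves by boundedly many standard deviations. Both claims follow from the Gaussian density formula. A coordinate of zero variance is the same point mass along the whole curve. □

### C.2 Proof of Proposition 3

Condition on the seeds and on $\xi$. Restrict to $\|\xi\|\le\Lambda$, with $\Lambda$ chosen so that this event has probability at least $1/2$. It suffices to prove uniform conditional bounds.

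For a fixed input word $u$, the outputs are semialgebraic in $v$ and in the parameter $\lambda=(u,\tau\xi)$. Their gradients in $v$ are uniformly bounded when $\|u\|^2\le E$.

Let $H_i$ be the readings up to and including the time of packet $i$. If there is no such packet, let $H_i$ be the entire record. Then $H_K$ determines the transcript, and $H_{K+1}$ is always the entire record.

Fix $0\le j\le K$. When $b=\infty$, only $j=0$ is needed.

**Step 1: count the exceptional cubes.** The first $j$ packets, including their times and possible absence, have at most $(T2^b+1)^j\lesssim\rho^{-qj}$ values $\mathfrak m$. Each value determines a word $u^{\mathfrak m}$, namely the actuator's response if no further packet arrives. The readings in $H_{j+1}$ are generated under this word. The joint law of $(v,H_{j+1})$ is therefore
$$\sum_{\mathfrak m}\mathbf 1\{H\in\mathcal H_{\mathfrak m}\}\,\mathcal L_{\mathfrak m}(v,H)\,dv\,dH. \tag{14}$$
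Here $\mathcal L_{\mathfrak m}$ is the likelihood under the fixed word $u^{\mathfrak m}$, and $\mathcal H_{\mathfrak m}$ is the set of stopped records that produce $\mathfrak m$. The set $\mathcal H_{\mathfrak m}$ encodes all timing and silence, and it does not depend on $v$.

Apply Lemma 6 to the outputs and the coordinate functions of $v$. Do this $q$ times, placing each coordinate $k$ first in turn. Let $\mathcal Z_{\mathfrak m,k}$ be the set of endpoints of the intervals $I_\lambda$ in the $k$th decomposition, at $\lambda=(u^{\mathfrak m},\tau\xi)$. These sets have bounded size. Hence
$$\mathcal E_{\mathfrak m}=\{v:\operatorname{dist}(v_k,\mathcal Z_{\mathfrak m,k})<\varepsilon\text{ for all }k\}$$
has volume $O(\varepsilon^q)$. Choose $\varepsilon=c\rho^j$, with $c$ so small that $\bigcup_{\mathfrak m}\mathcal E_{\mathfrak m}$ has volume at most $1/2$.

Choose $\Lambda_0$ so that, with probability at least $3/4$, all coordinates of all $Z_t$ are at most $\Lambda_0$ in absolute value. Then for some fixed $k$, the event
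$$\operatorname{dist}(v_k,\mathcal Z_{\mathfrak m,k})\ge\varepsilon\quad\text{and}\quad H_{j+1}\text{ is $\Lambda_0$-typical at }v \tag{15}$$
has probability at least $1/(4q)$, where $\mathfrak m$ is the realized value.

**Step 2: retain a mixture of arcs.** An *$a$-arc* is a piece of a curve from these sheets, rescaled affinely to $[0,1]$, on which $\|\gamma'\|\lesssim a$ and one coordinate has derivative of magnitude $\gtrsim a$ throughout. Say that *stage $i$ has width $a$* if
$$\operatorname{Law}(v,H_i)\ \ge\ \int\mu(d\gamma,dH)\int_0^1\delta_{(\gamma(x),H)}\,dx \tag{16}$$
for a measure $\mu$ of mass $\gtrsim1$ on pairs of $a$-arcs and stopped records. Here $\delta_{(v,H)}$ is a point mass.

Decompose $dv$ in each term of (14) using the $k$th decomposition for that term's word. Cut the curves by Lemma 7, with $\ell=c_0\psi(\varepsilon)$. That lemma and the gradient bound give (13) on every piece.

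Keep the pairs of a piece and a record $H\in\mathcal H_{\mathfrak m}$ for which $H$ is $\Lambda_1$-typical at the left endpoint of the piece. By Lemma 8, for a suitable constant $\Lambda_1$ these pairs cover the event (15). They therefore carry mass at least $1/(4q)$.

For each such pair, the density $J\mathcal L_{\mathfrak m}$ varies by a bounded factor along the piece. Replace it by its infimum, and restrict to the subinterval given by Lemma 7. Each operation loses only a constant factor. Thus stage $j+1$ has width $\ell\gtrsim\psi(\rho^j)$.

**Step 3: pass through another packet.** Suppose that stage $i\le K$ has width $a$, and fix a pair $(\gamma,H)$ in (16). The record $H$ determines the word $u$ applied until the next packet.

Apply Lemma 6 in dimension one to the outputs under $u$ along $\gamma$. Include $u$, $\tau\xi$ and all parameters defining $\gamma$ in $\lambda$, so that the constants are uniform. We obtain a set $\mathcal Z\subset[0,1]$ of bounded size outside which
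$$|y'(x)|\lesssim|y(x)|/\operatorname{dist}(x,\mathcal Z).$$
The gradient bound also gives $|y'|\lesssim a$.

Divide $[0,1]$ into $N_1=\lceil\Lambda_2a/\psi(a)\rceil$ equal intervals. Since $\psi(a)\le a$, a large constant $\Lambda_2$ ensures that at least half of them lie at distance $\gtrsim1$ from $\mathcal Z$. After rescaling, each of these is an $\ell$-arc with $\ell=a/N_1\asymp\psi(a)$ and $\ell\le\psi(a)$. Each satisfies (13) with $\varepsilon=a$.

Let $\mathcal K_v(dH'\mid H)$ be the conditional law of $H_{i+1}$ given $v$ and $H_i=H$. Its density is the likelihood of the new readings times a stopping indicator that does not depend on $v$. On a retained subarc with left endpoint $v_0$, Lemma 8 gives
$$\mathcal K_v(dH'\mid H)\gtrsim\mathbf 1\{\text{the new readings are $\Lambda_0$-typical at }v_0\}\,\mathcal K_{v_0}(dH'\mid H).$$
The measure on the right has mass at least $3/4$ and does not depend on the position of $v$ in the subarc. If there are no new readings, the inequality is trivial. Integrating it against (16) shows that stage $i+1$ has width $\gtrsim\psi(a)$.

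**Step 4: bound the loss.** For $x$ uniform on $[0,1]$, one coordinate of an $a$-arc $\gamma(x)$ has density $O(1/a)$. Hence $\mathbb E\|\gamma(x)-\widehat v\|\gtrsim a$ for every fixed $\widehat v$. By Steps 2 and 3, every estimator based on $H_i$ satisfies
$$\mathbb E\|\widehat v-v\|\gtrsim\psi^{i-j}(\rho^j),\qquad 0\le j<i\le K+1 .$$
For estimators that use the full record, take $i=K+1$ and apply (5).

For estimators that use the transcript, take $i=K$. The remaining term $j=K$ in (5) follows by counting. Such an estimator has $O(\rho^{-qK})$ possible values, and balls of radius $c\rho^K$ around them cover at most half the cube when $c$ is small. This proves Proposition 3. □

### C.3 A small terminal state reveals $n$ parameters

Choose $(A_*,B_*)\in\mathcal U$ with $A_*$ invertible. For $v$ in a small cube around $0\in\mathbb R^n$, put
$$S_v^{-1}=I+\frac{vx_*^\top}{\|x_*\|^2},\qquad \theta(v)=(S_vA_*S_v^{-1},\,S_vB_*,\,C_*,\,x_*)\in\Theta .$$
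If $u$ is the executed input word, then
$$S_v^{-1}x_T=A_*^T(x_*+v)+\mathcal R_T(A_*,B_*)u+O(\tau\|\xi\|).$$
The estimator $\widehat v=-x_*-(A_*^T)^{-1}\mathcal R_T(A_*,B_*)u$ uses only the transcript and seeds. It satisfies $\|\widehat v-v\|\lesssim\|x_T\|+\tau\|\xi\|$. After rescaling the cube, Proposition 3 gives
$$D_{K,b}+\tau\gtrsim\max\{r_K(2^{-b/n}),\sigma d\}.$$

The last innovation $\xi_{T-1}$ is independent of $x_{T-1}$ and $u_{T-1}$, so also $D_{K,b}\gtrsim\tau$. Lemma 4 now gives $D_{K,b}\gtrsim w_K(2^{-b/n})$.

### C.4 An accurate command reveals $n(m+1)$ parameters

Since $mh\ge n$, condition (4) implies $T\ge n+h$. Put $q=n(m+1)$.

**Lemma 9.** *The map $(A,B)\mapsto U^*(A,B,x_*)$ is bi-Lipschitz on some $q$-dimensional affine cube in $\mathcal U$.*

*Proof.* Take a pair in $\mathcal U$ for which $A$ has distinct nonzero eigenvalues. After a change of basis, $A$ is a companion matrix with rows $e_2^\top,\dots,e_n^\top,a^\top$. Vary the $q$ entries of $(a,B)$ near this point, and choose the initial state
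$$x_0(a,B)=(A^T)^{-1}\mathcal R_T\mathcal R_T^\top e_1\ne0 .$$
Then $U^*=-\mathcal R_T^\top e_1$. Up to sign and order, it lists the rows $\mu_k=e_1^\top A^kB$ for $0\le k<T$.

The rows of $A^kB$ are $\mu_k,\dots,\mu_{k+n-1}$, so $B$ and $\mathcal R_h$ can be read from $U^*$. Also
$$a^\top\mathcal R_h=[\mu_{n+h-1},\dots,\mu_n].$$
Since $\mathcal R_h$ has full row rank, this recovers $a$ smoothly. Thus $(a,B)\mapsto U^*$ has a smooth left inverse, and its differential has rank $q$.

Locally, a smooth family of similarities sends $x_0(a,B)$ to $x_*$, and similarities leave $U^*$ unchanged. Hence some $q\times q$ Jacobian minor of $(A,B)\mapsto U^*(A,B,x_*)$ is a nonzero rational function. It is nonzero at some point of the open set $\mathcal U$. Vary the corresponding $q$ entries over a small cube around that point, and apply the inverse function theorem. □

On this cube, convert any $\widehat U$ into an estimator $\widehat v$ by minimizing $\|\widehat U-U^*(\theta(\cdot))\|$. Then $\|\widehat v-v\|\lesssim\|\widehat U-U^*(\theta(v))\|$. With $r_K=r_K(2^{-b/q})$, Proposition 3 gives
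$$Q^{\rm pub}_{K,b}\gtrsim\max\{r_K,\sigma d\},\qquad Q_{K,b}\gtrsim\max\{\sigma r_K^\beta,\sigma d\}.$$

It remains to add the process floor when $\tau>0$. Compare the plants with pairs $(A_*,B_*)$ and $(A_*,(1+c\tau)B_*)$, both using $C_*$ and $x_*$. Their commands are nonzero and differ by the factor $1+c\tau$, so they are $\gtrsim\tau$ apart.

The two plants have the same reading law given the state. By the chain rule, the divergence between their joint laws of states and readings is at most $c^2\|B_*\|^2E/2$. For small $c$, Pinsker's inequality and the two-point bound give $Q^{\rm pub}_{K,b}\ge Q_{K,b}\gtrsim\tau$.

Lemma 4 combines these estimates into the two command lower bounds. This completes the proof of Theorem 1. □
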